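# SHARP TAIL BOUNDS FOR SCRAMBLED NETS AND THE SAMPLE SIZE OF THE EXPECTED RESIDUAL MINIMIZATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected residual minimization (ERM) method for stochastic mixed variational inequalities when the expectation is approximated by a $(t,m,s)$-net in base $b$ with Owen's nested scrambling. Put $M=b^{m-t}$. We prove that, for every $p\ge2$, the $L^p$ norm of the integration error is at most $(C_bp)^{s/2}M^{-1/2}$ times the $L^p$ norm of the integrand. The integrand may take values in a Hilbert space and need not be smooth. If it is bounded by one, an error $\varepsilon$ has probability at most $\exp(2-c_b(M\varepsilon^2)^{1/s})$. For fixed $s$ and $t$, these exponents are attained by every sufficiently large digital net in base 2. For ERM problems in $R^n$ whose sample gradients are uniformly bounded and Lipschitz on a compact set, order $(n+\log(1/\beta))^s/\varepsilon^2$ points make all computed stationary points in that set $\varepsilon$-stationary with probability $1-\beta$. For the same digital nets, large $n$ and small $\varepsilon$, this order is necessary in the worst case. Under an exponential moment condition, stationary points converge with failure probability $O(\exp(-\gamma M^{1/s}))$. An example with bounded measurable data shows that the speed $M^{1/s}$ cannot be improved, so exponential convergence in the sample size fails for $s\ge2$.

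**Key words:** *stochastic mixed variational inequality, expected residual minimization, scrambled net, concentration inequality, sample size.*

**Mathematics Subject Classification:** *90C15, 90C33, 65C05, 60E15*

## 1 Introduction

Let $S\subseteq R^n$ be a nonempty closed convex set, let $g:R^n\to R$ be convex, and let $f:R^n\times\Xi\to R^n$, where $\Xi=[0,1)^s$ carries a probability density $\rho$. The stochastic mixed variational inequality problem (SMVIP) asks for $x\in S$ such that

$$\langle f(x,\xi),y-x\rangle+g(y)-g(x)\ge0,\qquad \forall y\in S,\ a.e.\ \xi\in\Xi. \tag{1.1}$$

One vector rarely serves all scenarios. Building on [5, 14], Chen, Lin and Yang [4] therefore minimize the expectation of a regularized gap function, and they approximate this expectation by a quasi-Monte Carlo average.

The last section of [4] asks how many randomized quasi-Monte Carlo points give accuracy $\varepsilon$ with confidence $1-\beta$. The answer stated there has the same form as for independent sampling: the failure probability is exponentially small in the sample size, and about $\varepsilon^{-2}(n\log(1/\varepsilon)+\log(1/\beta))$ points suffice. The argument uses transfer theorems of Homem-de-Mello [11] and Xu [23], whose input is an exponential tail bound for each single integrand. Such bounds are classical for independent samples and have also been studied for Latin hypercube samples [6]. They are not established in [4] for randomized quasi-Monte Carlo points.

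The standard construction of such points is Owen's scrambled net [16]; see [18] for a recent survey. Its variance is at most a constant times the Monte Carlo variance for every square integrable function [17]. Owen and Rudolf [19] obtained $L^p$ bounds for $1<p<2$, and Loh [13] proved a central limit theorem for $t=0$ and smooth integrands. Nonasymptotic confidence intervals have been built from independent replications of the net [12]. Subgaussian methods have been used to construct other low-discrepancy point sets [1]. To our knowledge, the tail behavior of a single scrambled net for general integrands has not been determined.

We determine it in this paper. Write $Q\varphi$ for the average of $\varphi$ over a scrambled $(t,m,s)$-net in base $b$, and put $M=b^{m-t}$. Our main result, Theorem 3.4, is the inequality

$$\Big\|Q\varphi-\int\varphi\Big\|_p\le (C_b\,p)^{s/2}M^{-1/2}\|\varphi\|_p,\qquad p\ge2. \tag{1.2}$$

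It contains no logarithmic factor, and $C_b$ depends only on $b$. Independent sampling has $p^{1/2}$ in place of $p^{s/2}$. Theorem 3.8 shows that the larger power is really present for digital nets in base 2, which include Sobol' nets. This has two consequences for the ERM method.

- Suppose that the sample gradients are uniformly bounded and Lipschitz in $x$, and fix $s$ and $t$. Then order $(n+\log(1/\beta))^s/\varepsilon^2$ points suffice (Theorem 4.1). For digital nets in base 2, large $n$ and small $\varepsilon$, this order is necessary in the worst case (Theorem 4.2).
- Under an exponential moment condition, stationary points converge with speed $M^{1/s}$ in the exponent (Theorem 4.3). No higher speed holds for all data that are measurable in $\xi$ (Theorem 4.4). In particular, [4, Theorem 4.4] fails for scrambled nets with $s\ge2$, when its index is read as the sample size as in [4, Remark 4.5].

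The proof of (1.2) applies Hilbert-valued square function inequalities one coordinate at a time, a device from multiparameter harmonic analysis [2, 21]. Applied directly, this device gives $p^s$. We remove the excess by cutting each axis into about $p$ blocks and using Hölder's inequality in an order adapted to each term of a moment expansion (Lemma 3.3).

Section 2 introduces the ERM problem and scrambled nets. Section 3 proves the moment inequality and its sharpness. Section 4 treats stationary points.

Throughout, $\mathcal H$ is a real separable Hilbert space, and $\|\cdot\|$ denotes its norm or the Euclidean norm. Integrals over $\Xi$ refer to Lebesgue measure, and $\|\cdot\|_p$ is the $L^p$ norm of a function on $\Xi$ or of a random variable.

## 2 ERM Reformulation and Scrambled Nets

For $\alpha>0$, the regularized gap function [4, 8] is

$$r_\alpha(x,\xi):=\max_{y\in S}\Big\{\langle f(x,\xi),x-y\rangle+g(x)-g(y)-\frac\alpha2\|x-y\|^2\Big\}.$$

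The ERM problem and its approximation by points $\xi^1,\dots,\xi^N$ are

$$\min_{x\in S}\ \theta(x):=\int r_\alpha(x,\xi)\rho(\xi)\,d\xi,\qquad \min_{x\in S}\ \theta^N(x):=\frac1N\sum_{i=1}^N r_\alpha(x,\xi^i)\rho(\xi^i). \tag{2.1}$$

We assume that $f$ is Borel measurable in $\xi$ and that $f$ and $g$ are continuously differentiable in $x$. By Danskin's theorem, $G(x,\xi):=\rho(\xi)\nabla_xr_\alpha(x,\xi)$ then exists and is continuous in $x$. We also assume that $\theta$ is finite and that $\sup_{x\in X}\|G(x,\cdot)\|$ is integrable for every compact $X$. Hence $\nabla\theta(x)=\int G(x,\cdot)$ is continuous. Since only measurability in $\xi$ is required, other distributions are covered by composing $f$ with a map defined on $\Xi$ and taking $\rho\equiv1$.

Let $N_S$ be the normal cone of $S$, and put

$$\operatorname{res}(x):=d\big(0,\nabla\theta(x)+N_S(x)\big),\qquad T^*:=\{x\in S\mid \operatorname{res}(x)=0\}.$$

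A point $x\in S$ is $\varepsilon$-stationary if $\operatorname{res}(x)\le\varepsilon$. If $X\subseteq S$ is compact and $x\in X$ is stationary for $\theta^N$, that is, $-\nabla\theta^N(x)\in N_S(x)$, then

$$\operatorname{res}(x)\le e_N(X):=\sup_{y\in X}\|\nabla\theta^N(y)-\nabla\theta(y)\|. \tag{2.2}$$

Fix an integer $b\ge2$. For $k=(k_1,\dots,k_s)$, a *box of shape* $k$ is obtained by prescribing the first $k_j$ base $b$ digits of the $j$th coordinate, for every $j$. Its volume is $b^{-|k|}$, where $|k|=\sum_jk_j$.

**Definition 2.1** ([15, 16])**.** Points $a^1,\dots,a^N\in\Xi$ with $N=b^m$ form a $(t,m,s)$-net if every box with $|k|=m-t$ contains $b^t$ of them. Let $\pi_{j,v}$ be independent uniform permutations of $\{0,\dots,b-1\}$, indexed by $1\le j\le s$ and by the finite words $v$ of digits. If $a^i_j$ has digits $a_1a_2\cdots$, let $\xi^i_j$ have $l$th digit $\pi_{j,a_1\cdots a_{l-1}}(a_l)$. The points $\xi^1,\dots,\xi^N$ are the *scrambled net*.

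We call $(\pi_{j,v})_v$ the $j$th *tree*, and we write

$$Q\varphi:=\frac1N\sum_{i=1}^N\varphi(\xi^i),\qquad Z(\varphi):=Q\varphi-\int\varphi,\qquad M:=b^{m-t},\qquad \ell:=\Big\lfloor\frac{m-t}s\Big\rfloor.$$

Each $\xi^i$ is uniform on $\Xi$, so $\|Z(\varphi)\|_p\le2\|\varphi\|_p$. Scrambling permutes the boxes of each shape. Both before and after scrambling, a box with $|k|\le m-t$ contains exactly $Nb^{-|k|}$ points, and any other box contains at most $b^t$ points.

**Lemma 2.2.** *Let $L\le\ell$ and $\nu=b^L$, and identify the words of length $L$ with $\mathbb Z_\nu$. Let $\mathcal C$ be generated by the $\pi_{j,v}$ with $|v|<L$. For $a\in\mathbb Z_\nu$, let $\Pi_{j,a}$ be the family of the $\pi_{j,v}$ for which $v$ begins with $a$. The points can be labelled $\xi^{c,h}$, with $c\in\mathbb Z_\nu^s$ and $1\le h\le N/\nu^s$, so that conditionally on $\mathcal C$:*

(i) *the $\Pi_{j,a}$ are independent, and $\xi^{c,h}_j$ is a function of $\Pi_{j,c_j}$;*

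(ii) *$\xi^{c,h}$ is uniform on a box $B_c$ of shape $(L,\dots,L)$, and the boxes $B_c$ partition $\Xi$.*

*Proof.* Let $c$ record the first $L$ digits of each coordinate of the unscrambled point. Since $sL\le m-t$, each $c$ occurs $N/\nu^s$ times. The first $L$ scrambled digits are a $\mathcal C$-measurable bijective image of $c$. The remaining digits of coordinate $j$ are independent and uniform, and they are determined by $\Pi_{j,c_j}$. □

## 3 Moment Inequalities for the Quasi-Monte Carlo Method

We start with two known martingale inequalities; see [3, 22] for (i) and [3, 9, 20] for (ii). We include proofs because the order of the constants is essential.

**Lemma 3.1.** *Let $U_0,\dots,U_J$ be a bounded $\mathcal H$-valued martingale for a filtration $(\mathcal F_l)$, with differences $d_l=U_l-U_{l-1}$.*

(i) *If $U_0$ is constant and $A=\|U_0\|^2+\sum_{l=1}^JE[\|d_l\|^2\mid\mathcal F_{l-1}]$, then $\|A\|_q\le q\,\big\|\,\|U_J\|^2\big\|_q$ for all $q\ge1$.*

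(ii) *If $U_0=0$ and $\|d_l\|\le w_l$, where $w_l$ is $\mathcal F_{l-1}$-measurable, then $\|U_J\|_p\le9\sqrt p\,\big\|(\sum_lw_l^2)^{1/2}\big\|_p$ for all $p\ge2$.*

*Proof.* (i) Let $A_l$ be the partial sums of $A$, let $Y_l=\|U_l\|^2$, and put $A_{-1}=Y_{-1}=0$. The sequence $A_l$ is predictable and nondecreasing. Convexity and summation by parts give

$$EA^q\le qE\sum_{l=0}^JA_l^{q-1}(A_l-A_{l-1})=qE\sum_{l=0}^JA_l^{q-1}(Y_l-Y_{l-1})\le qE[A^{q-1}Y_J].$$

Hölder's inequality proves the claim.

(ii) Put $W_l^2=\sum_{i\le l}w_i^2$, $W=W_J$ and $U^*=\max_l\|U_l\|$. We have

$$\|U_l\|^2\le\|U_{l-1}\|^2+w_l^2+2\langle U_{l-1},d_l\rangle.$$

The right side lies between the two numbers $(\|U_{l-1}\|\pm w_l)^2$, and its conditional mean is their midpoint. Since $z\mapsto\cosh(\lambda\sqrt z)$ is convex and increasing,

$$E[\cosh(\lambda\|U_l\|)\mid\mathcal F_{l-1}]\le\cosh(\lambda\|U_{l-1}\|)\cosh(\lambda w_l).$$

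Thus $\cosh(\lambda\|U_l\|)e^{-\lambda^2W_l^2/2}$ is a supermartingale. If $W\le a$ almost surely, the maximal inequality with $\lambda=\tau/a^2$ yields

$$P(U^*\ge\tau\mid\mathcal F_0)\le2e^{-\tau^2/(2a^2)}. \tag{3.1}$$

In general, let $\kappa=1/(2\sqrt p)$, and let $\sigma$ be the first time at which $\|U_l\|>\tau$. Consider the martingale with differences $d_l\mathbf 1\{l>\sigma,\ W_l\le\kappa\tau\}$. On the event $\{U^*>3\tau,\ W\le\kappa\tau\}$ we have $\|U_\sigma\|\le2\tau$, so the norm of this martingale exceeds $\tau$ at some time. Applying (3.1) conditionally on $\mathcal F_\sigma$ gives

$$P(U^*>3\tau)\le2e^{-2p}P(U^*>\tau)+P(W>\kappa\tau).$$

Integrate against $p\tau^{p-1}d\tau$. Since $2\cdot3^pe^{-2p}\le1/2$, we obtain $E(U^*)^p\le2(6\sqrt p)^pEW^p$. □

Let $E^j_k$ denote averaging in the $j$th variable over the $b$-adic intervals of length $b^{-k}$. Given integers $L\le K$, define

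$$\Delta^j_L:=E^j_L,\quad P^j_L:=\mathrm{Id},\qquad \Delta^j_k:=E^j_k-E^j_{k-1},\quad P^j_k:=E^j_{k-1}\quad(L<k\le K).$$

If $\varphi:\Xi\to\mathcal H$ is constant on the boxes of shape $(K,\dots,K)$, then $\varphi=\sum_k\varphi_k$, where $k$ runs over $\{L,\dots,K\}^s$ and $\varphi_k:=\Delta^1_{k_1}\cdots\Delta^s_{k_s}\varphi$. We associate with $\varphi$ the function

$$V:=\sum_kP^1_{k_1}\cdots P^s_{k_s}\|\varphi_k\|^2. \tag{3.2}$$

For a function $F$ of $s$ independent variables and exponents $q=(q_1,\dots,q_s)$ with $q_j\ge1$, let $\|F\|_{(q)}$ be the following mixed norm. Take the $L^{q_j}$ norm in the $j$th variable successively, *in order of nondecreasing exponents*, so that the smallest exponent is innermost. By Fubini's theorem, ties may be broken arbitrarily.

**Lemma 3.2.** *Let $B$ be a box of shape $(L,\dots,L)$ with normalized Lebesgue measure, and let $q^*=\max_jq_j$. Then, on $B$,*

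$$\|V\|_{(q)}\le q_1\cdots q_s\,\|\varphi\|^2_{L^{2q^*}(B)}.$$

*Proof.* We may suppose $q_1\le\dots\le q_s$. Put

$$V_r:=\sum_{k_r,\dots,k_s}P^r_{k_r}\cdots P^s_{k_s}\|\Delta^r_{k_r}\cdots\Delta^s_{k_s}\varphi\|^2,$$

so that $V_1=V$ and $V_{s+1}=\|\varphi\|^2$.

Fix all variables except $\xi_r$. Then $V_{r+1}=\|\Phi(\xi_r)\|^2$ for a function $\Phi$ with values in a finite direct sum of copies of $\mathcal H$. It has one entry for each $(k_{r+1},\dots,k_s)$ and each choice of the digits averaged by $P^{r+1}_{k_{r+1}}\cdots P^s_{k_s}$. The entry is the corresponding value of $\Delta^{r+1}_{k_{r+1}}\cdots\Delta^s_{k_s}\varphi$, multiplied by the square root of the probability of that choice.

Now $V_r=\sum_kP^r_k\|\Delta^r_k\Phi\|^2$. This is the quantity $A$ of Lemma 3.1(i) for the martingale $(E^r_k\Phi)_{L\le k\le K}$ on the $r$th side of $B$. Hence

$$\|V_r\|_{L^{q_r}(d\xi_r)}\le q_r\|V_{r+1}\|_{L^{q_r}(d\xi_r)}.$$

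We claim that the mixed norm of $V$ in the first $r$ variables is at most

$$q_1\cdots q_r\|V_{r+1}\|_{L^{q_r}(d\xi_1\cdots d\xi_r)}.$$

The case $r=1$ has just been proved. To pass from $r-1$ to $r$, raise the exponent $q_{r-1}$ to $q_r$, take the $L^{q_r}$ norm in $\xi_r$, and use Fubini's theorem and the preceding inequality. The case $r=s$ is the lemma. □

The next lemma is the key step. Integrating a product one variable at a time by Hölder's inequality is the method of Finner [7]. Here the order of integration changes from term to term, so that only the mixed norms of Lemma 3.2 occur.

**Lemma 3.3.** *Let $\Pi_{j,a}$, for $1\le j\le s$ and $a\in\mathbb Z_\nu$, be independent random elements. For $c\in\mathbb Z_\nu^s$, let $F_c\ge0$ be a function of $\Pi_{1,c_1},\dots,\Pi_{s,c_s}$. Let $u\le\nu$ be a positive integer, and suppose that $\|F_c\|_{(q)}\le\Gamma q_1\cdots q_s$ for all $c$ and all $q\in\{1,\dots,u\}^s$. Then*

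$$\Big\|\nu^{-s}\sum_cF_c\Big\|_u\le(2e)^s\Gamma.$$

*Proof.* Expand the $u$th power and consider one term $E[F_{c^1}\cdots F_{c^u}]$. Let $r_{j,a}$ be the number of indices $l$ with $c^l_j=a$. Integrate the variables $\Pi_{j,a}$ with $r_{j,a}\ge1$ one at a time, in order of nondecreasing $r_{j,a}$.

When $\Pi_{j,a}$ is integrated, it occurs in $r_{j,a}$ factors. Hölder's inequality replaces each of them by its $L^{r_{j,a}}$ norm in that variable. At the end, the $l$th factor has become $\|F_{c^l}\|_{(q)}$ with $q_j=r_{j,c^l_j}$, because its exponents were used in nondecreasing order. Therefore, with $0^0=1$,

$$E[F_{c^1}\cdots F_{c^u}]\le\Gamma^u\prod_{j=1}^s\prod_{a\in\mathbb Z_\nu}r_{j,a}^{\,r_{j,a}}.$$

The sum of these bounds over $c^1,\dots,c^u$ factorizes over $j$. Since $r^r\le e^rr!$, each of the $s$ factors is

$$\sum_{r_1+\dots+r_\nu=u}\frac{u!}{\prod_ar_a!}\prod_ar_a^{r_a}\le e^u\,u!\binom{\nu+u-1}{u}\le(2e\nu)^u.$$

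Dividing by $\nu^{su}$ proves the lemma. □

**Theorem 3.4** (Moment inequality for scrambled nets)**.** *There is a constant $C_b$, depending only on $b$, such that for every $(t,m,s)$-net in base $b$, every $p\ge2$ and every $\varphi\in L^p(\Xi;\mathcal H)$,*

$$\|Z(\varphi)\|_p\le(C_bp)^{s/2}M^{-1/2}\|\varphi\|_p. \tag{3.3}$$

*One may take $C_b=4000\,b^2\,b!$.*

*Proof.* First let $p=2u$ be an even integer. Let $\nu=b^L$ be the smallest power of $b$ with $\nu\ge p$, so that $\nu<bp$. If $L>\ell$, then $M<\nu^s<(bp)^s$, and $\|Z(\varphi)\|_p\le2\|\varphi\|_p$ already gives (3.3) with $4b$ in place of $C_b$.

Assume therefore that $L\le\ell$. By density in $L^p$, we may suppose that $\varphi$ is constant on the boxes of shape $(K,\dots,K)$ for some $K\ge L$.

*Step 1: decomposition.* If $|k|\le m-t$, the net integrates $\varphi_k$ exactly. Moreover $\int\varphi_k=0$, except for $k=(L,\dots,L)$, where the integral is $\int\varphi$. Since $sL\le m-t$,

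$$Z(\varphi)=\sum_{|k|>m-t}Q\varphi_k.$$

A *root label* is a pair $(L,v)$ with $|v|=L$; there are $\nu$ of them. A *node label* is a pair $(k,v)$ with $L<k\le K$ and $|v|=k-1$. Let $\lambda=(\lambda_1,\dots,\lambda_s)$ consist of labels $\lambda_j=(k_j,v_j)$. Let $I(\lambda)$ be the set of indices $i$ such that $a^i_j$ begins with $v_j$ for every $j$. Define

$$D_\lambda:=\frac1N\sum_{i\in I(\lambda)}\varphi_k(\xi^i)\quad\text{if }|k|>m-t,\qquad D_\lambda:=0\quad\text{otherwise}.$$

Then $Z(\varphi)=\sum_\lambda D_\lambda$. If $|k|>m-t$, the words $v_j$ have total length at least $m-t+1-s$, so

$$|I(\lambda)|\le b^{t+s-1}. \tag{3.4}$$

Suppose that $\lambda_j$ is a node label. Then $D_\lambda$ depends on the $j$th tree only through $\pi_{j,v_j}$ and the permutations at the proper prefixes of $v_j$. Its mean over $\pi_{j,v_j}$ is zero. Indeed, this permutation makes the $k_j$th digit of $\xi^i_j$ uniform for $i\in I(\lambda)$, and $\varphi_k$ has mean zero over that digit.

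*Step 2: reduction to $V$.* Let $\mathsf A_{j,\lambda_j}$ be averaging over $\pi_{j,v_j}$ if $\lambda_j$ is a node label, and the identity if it is a root label. For $0\le r\le s$, define $\Sigma_r\ge0$ by

$$\Sigma_r^2:=\sum_{\lambda_1,\dots,\lambda_r}\mathsf A_{1,\lambda_1}\cdots\mathsf A_{r,\lambda_r}\Big\|\sum_{\lambda_{r+1},\dots,\lambda_s}D_\lambda\Big\|^2.$$

Thus $\Sigma_0=\|Z(\varphi)\|$. We claim that

$$\|\Sigma_{r-1}\|_p\le10\sqrt{b!\,p}\;\|\Sigma_r\|_p,\qquad 1\le r\le s. \tag{3.5}$$

Condition on all trees except the $r$th. For each label $\lambda_r$, form a vector $Y_{\lambda_r}$ in a finite direct sum of copies of $\mathcal H$. It has one entry for each $(\lambda_1,\dots,\lambda_{r-1})$ and each choice of the permutations averaged by $\mathsf A_{1,\lambda_1}\cdots\mathsf A_{r-1,\lambda_{r-1}}$. The entry is the corresponding value of $\sum_{\lambda_{r+1},\dots,\lambda_s}D_\lambda$, multiplied by the square root of the probability of that choice. Then

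$$\Sigma_{r-1}=\Big\|\sum_{\lambda_r}Y_{\lambda_r}\Big\|,\qquad \Sigma_r^2=\sum_{\lambda_r}\mathsf A_{r,\lambda_r}\|Y_{\lambda_r}\|^2.$$

By the Cauchy–Schwarz inequality, the sum over the root labels has norm at most $\sqrt\nu\,\Sigma_r\le\sqrt{b!\,p}\,\Sigma_r$.

For the node labels, first reveal the $\pi_{r,v}$ with $|v|<L$. Then reveal the others one at a time, in order of nondecreasing length. By Step 1, the $Y_{\lambda_r}$ are martingale differences for this filtration. A permutation has $b!$ equally likely values, so $\|Y_{\lambda_r}\|^2\le b!\,\mathsf A_{r,\lambda_r}\|Y_{\lambda_r}\|^2$, and the right side is predictable. Lemma 3.1(ii) bounds the $L^p$ norm of their sum by $9\sqrt{b!\,p}\,\|\Sigma_r\|_p$. This proves (3.5).

For $i\in I(\lambda)$ we have

$$\mathsf A_{1,\lambda_1}\cdots\mathsf A_{s,\lambda_s}\|\varphi_k(\xi^i)\|^2=\big(P^1_{k_1}\cdots P^s_{k_s}\|\varphi_k\|^2\big)(\xi^i).$$

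Each pair $(i,k)$ belongs to exactly one $\lambda$. Hence (3.4) and the Cauchy–Schwarz inequality give

$$\Sigma_s^2\le\frac{b^{t+s-1}}{N^2}\sum_{i=1}^NV(\xi^i)\le\frac{b^s}{M}\,QV.$$

Together with (3.5), this yields

$$\|Z(\varphi)\|_p\le(100\,b\,b!\,p)^{s/2}M^{-1/2}\,\|QV\|_u^{1/2}. \tag{3.6}$$

*Step 3: the moments of $QV$.* Use the labelling of Lemma 2.2 and condition on $\mathcal C$. Fix $h$ and put $F_c:=V(\xi^{c,h})$. The mixed norms of $F_c$ are those of $V$ on $B_c$. By Lemma 3.2, the hypothesis of Lemma 3.3 holds with

$$\Gamma=\max_c\|\varphi\|^2_{L^p(B_c)}\le\nu^{s/u}\|\varphi\|_p^2\le(3b)^s\|\varphi\|_p^2.$$

The last inequality uses $\nu<2bu$ and $u^{1/u}\le3/2$. Since $QV$ is the average over $h$ of $\nu^{-s}\sum_cV(\xi^{c,h})$, Lemma 3.3 and Minkowski's inequality give

$$\|QV\|_u\le(6eb)^s\|\varphi\|_p^2.$$

By (3.6), inequality (3.3) holds for even $p$ with the constant $600e\,b^2b!$.

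Finally, $Z$ is linear, and the bound also applies to the complexification of $\mathcal H$. The Riesz–Thorin theorem between consecutive even integers gives (3.3) for all $p\ge2$ with twice that constant. □

**Corollary 3.5** (Hoeffding-type inequality)**.** *Let $c_b=1/(e^2C_b)$. If $\varphi:\Xi\to\mathcal H$ is measurable and $\|\varphi(\xi)\|\le1$ for all $\xi$, then*

$$P\big(\|Z(\varphi)\|\ge\varepsilon\big)\le\exp\big(2-c_b(M\varepsilon^2)^{1/s}\big),\qquad\varepsilon>0.$$

*Proof.* Put $p=c_b(M\varepsilon^2)^{1/s}$. If $p<2$, the bound exceeds one. Otherwise (3.3) gives $\|Z(\varphi)\|_p\le e^{-s}\varepsilon$, and Markov's inequality applies. □

**Remark 3.6.** In (3.3) one may subtract from $\varphi$ its averages over the boxes of shape $(\ell,\dots,\ell)$, since these are integrated exactly. For fixed $s,t,p$ and a fixed $\varphi\in L^p$, this gives $\|Z(\varphi)\|_p=o(N^{-1/2})$. If $\varphi$ is 1-Lipschitz, $\|\varphi\|_p$ may be replaced by $\sqrt s\,b^{-\ell}$.

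For unbounded integrands and fixed $\varepsilon$, the following Chernoff bound is convenient. Its proof uses Hoeffding's idea [10] of splitting a dependent sum into sums of independent terms.

**Proposition 3.7.** *Let $\nu=b^\ell$, so that $\nu\ge M^{1/s}/b$. For every measurable $\psi:\Xi\to R$,*

$$E\exp(\nu\,Q\psi)\le\Big(\int e^{\psi}\Big)^{\nu}.$$

*Proof.* Apply Lemma 2.2 with $L=\ell$. For each $h$ and each $(z_2,\dots,z_s)\in\mathbb Z_\nu^{s-1}$, group together the $\nu$ points $\xi^{c,h}$ with $c=(a,a+z_2,\dots,a+z_s)$, $a\in\mathbb Z_\nu$. This partitions the net into $N/\nu$ groups. Within each group the points are independent given $\mathcal C$.

Put $\mu_i=E[e^{\psi(\xi^i)}\mid\mathcal C]$. Hölder's inequality over the groups and the arithmetic-geometric mean inequality give

$$E[\exp(\nu Q\psi)\mid\mathcal C]\le\prod_{i=1}^N\mu_i^{\nu/N}\le\Big(\frac1N\sum_{i=1}^N\mu_i\Big)^\nu.$$

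The last average equals $\int e^\psi$ by Lemma 2.2(ii). □

We now turn to sharpness. A net in base 2 is *digital* if its points are indexed by $z\in\mathbb F_2^m$ and the $l$th digit of coordinate $j$ is $\langle y_{j,l},z\rangle$, for fixed vectors $y_{j,l}\in\mathbb F_2^m$. The net property then says that the vectors $y_{j,l}$, with $1\le j\le s$ and $l\le k_j$, are linearly independent whenever $|k|\le m-t$; see [15].

**Theorem 3.8.** *Consider any digital $(t,m,s)$-net in base 2 with $2^\ell\ge16s$. There is a function $w:\Xi\to\{-1,1\}$ with $\int w=0$ for which the following holds. Let $\nu$ be any power of two with $16s\le\nu\le2^\ell$, and put $\delta_\nu:=(\nu/12)^{s/2}N^{-1/2}$. Then:*

(i) *$P(Qw\ge\delta_\nu)\ge2^{-s\nu-1}$;*

(ii) *there is a family $\mathcal W_\nu$ of at most $2^{s\nu}$ functions $\Xi\to\{-1,1\}$, each with integral zero, such that $P(\min_{w'\in\mathcal W_\nu}Qw'\le-\delta_\nu)\ge1/2$.*

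*Proof.* Among the $k\ge(\ell,\dots,\ell)$ for which the vectors $y_{j,l}$ with $l\le k_j$ are independent, choose a maximal one. Then $|k|\le m$, and every $y_{j,k_j+1}$ lies in the span of these vectors. Define

$$w(\xi):=\prod_{j=1}^s(-1)^{\text{digit }k_j+1\text{ of }\xi_j}.$$

For an unscrambled point, let $v_j$ be the word formed by the first $k_j$ digits of coordinate $j$. By independence, every tuple $(v_1,\dots,v_s)$ occurs equally often. By maximality, the sum over $j$ of the digits in position $k_j+1$ is a linear form in this tuple, say $\sum_j\Lambda_j(v_j)$.

Scrambling adds an independent fair bit $e_{j,v_j}$ to the digit in position $k_j+1$. With the independent signs $\epsilon_{j,v}:=(-1)^{\Lambda_j(v)+e_{j,v}}$, we obtain the exact formula

$$Qw=\prod_{j=1}^s\Big(2^{-k_j}\sum_{|v|=k_j}\epsilon_{j,v}\Big). \tag{3.7}$$

Write $\nu=2^L$. For a word $a$ of length $L$, let $R_{j,a}$ be the sum of the $r_j:=2^{k_j}/\nu$ signs $\epsilon_{j,v}$ for which $v$ begins with $a$. From $ER_{j,a}^2=r_j$, $ER_{j,a}^4\le3r_j^2$ and Hölder's inequality,

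$$E|R_{j,a}|\ge\sqrt{r_j/3},\qquad \operatorname{Var}|R_{j,a}|\le2r_j/3.$$

By Chebyshev's inequality, $\sum_a|R_{j,a}|\ge\frac\nu2\sqrt{r_j/3}$ with probability at least $1-8/\nu$. Hence, with probability at least $1-8s/\nu\ge1/2$,

$$\prod_{j=1}^s2^{-k_j}\sum_a|R_{j,a}|\ge(\nu/12)^{s/2}2^{-|k|/2}\ge\delta_\nu. \tag{3.8}$$

Given their absolute values, all the $R_{j,a}$ are nonnegative with probability at least $2^{-s\nu}$. With (3.7) this proves (i).

For (ii), let $\mathcal W_\nu$ consist of the functions $w(\xi)\prod_j\sigma_j(\xi_j)$, where each $\sigma_j$ is a $\pm1$-valued function of the first $L$ digits. They have integral zero because $L\le k_j$. Scrambling permutes the words of length $L$. As in (3.7), the values of $Q$ on this family are therefore the numbers $\prod_j2^{-k_j}\sum_a\pm R_{j,a}$, with all choices of signs. The smallest of them is minus the left side of (3.8). □

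**Remark 3.9.** Taking $\nu\in(p/2,p]$ in (i) gives $\|Z(w)\|_p\ge c_s\,p^{s/2}N^{-1/2}$ for $32s\le p\le2^\ell$. Taking the least $\nu$ with $\delta_\nu\ge\varepsilon$ gives

$$P(Z(w)\ge\varepsilon)\ge\exp\big(-C_s(N\varepsilon^2)^{1/s}\big)\qquad\text{for } C_sN^{-1/2}\le\varepsilon\le c_{s,t}.$$

The constants are positive and depend only on their subscripts. Since $M=2^{-t}N$, Theorem 3.4 and Corollary 3.5 are sharp in these ranges, up to constants depending on $s$ and $t$.

## 4 Sample Size and Convergence of Stationary Points

Let $X\subseteq S$ be compact with diameter $D$, and fix $x_0\in X$. For Theorems 4.1 and 4.2, suppose that

$$\|G(x,\xi)-G(y,\xi)\|\le\kappa(\xi)\|x-y\|,\qquad x,y\in X,$$

and put $K_p:=\|G(x_0,\cdot)\|_p+D\|\kappa\|_p$. If the sample gradients are uniformly bounded and uniformly Lipschitz on $X$, then $K_p$ is bounded in $p$.

**Theorem 4.1** (Sufficient sample size)**.** *Let $\varepsilon>0$, $\beta\in(0,1)$ and $p=2n+\log(1/\beta)$, and suppose that $K_p<\infty$. If a scrambled $(t,m,s)$-net in base $b$ has*

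$$N\ge600\,b^t\,(C_bp)^s\,K_p^2/\varepsilon^2$$

*points, then with probability at least $1-\beta$ every stationary point of $\theta^N$ in $X$ is $\varepsilon$-stationary for $\theta$.*

*Proof.* Put $Z_x:=Z(G(x,\cdot))=\nabla\theta^N(x)-\nabla\theta(x)$ and $\eta:=(C_bp)^{s/2}M^{-1/2}$. Theorem 3.4 gives

$$\|Z_x-Z_y\|_p\le\eta\|\kappa\|_p\|x-y\|.$$

Let $X_0=\{x_0\}$. For $k\ge1$, let $X_k$ be a maximal $2^{-k}D$-separated subset of $X$, so that $|X_k|\le(3\cdot2^k)^n$. Link each $x\in X_k$ to a point $x'\in X_{k-1}$ within distance $2^{1-k}D$. Since $Z_x$ is continuous in $x$,

$$e_N(X)\le\|Z_{x_0}\|+\sum_{k\ge1}\max_{x\in X_k}\|Z_x-Z_{x'}\|.$$

As $n/p\le1/2$, we obtain

$$\|e_N(X)\|_p\le\eta\|G(x_0,\cdot)\|_p+\eta D\|\kappa\|_p\sum_{k\ge1}(3\cdot2^k)^{1/2}2^{1-k}\le9\eta K_p.$$

The condition on $N$ makes the right side at most $\varepsilon/e$. Markov's inequality gives $P(e_N(X)>\varepsilon)\le e^{-p}\le\beta$, and (2.2) completes the proof. □

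For independent samples, the same proof with the classical Marcinkiewicz–Zygmund inequality gives the first power of $n+\log(1/\beta)$. The next theorem shows that scrambled nets need the $s$th power. It combines Theorem 3.8 with a standard packing construction.

**Theorem 4.2** (Necessary sample size)**.** *Consider any digital $(t,m,s)$-net in base 2 with $2^\ell\ge16s$. Let $n\ge32s^2$, let $0<\beta\le1/2$, and let $X$ be the closed unit ball of $R^n$. There is an SMVIP, depending on these data, with the following properties.*

(i) *$\theta$ is strongly convex, and $\sup_pK_p$ is bounded by an absolute constant.*

(ii) *With probability at least $\beta$, every global minimizer $x^N$ of $\theta^N$ lies in $X$ and satisfies*

$$\operatorname{res}(x^N)\ge c\,\min\Big\{1,\ \frac{(n+\log(1/\beta))^{s/2}}{\sqrt N}\Big\},$$

*where $c>0$ depends only on $s$ and $t$.*

*Proof.* Let $u=\max\{n,\log_2(1/\beta)-1\}$, and let $\nu$ be the largest power of two not exceeding $\min\{u/s,2^\ell\}$. Then $\nu\ge16s$. Put $\delta=\delta_\nu$. If $u=n$, take $\mathcal W=\mathcal W_\nu$; otherwise take $\mathcal W=\{-w\}$. In both cases Theorem 3.8 gives

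$$|\mathcal W|\le2^n,\qquad P\Big(\min_{w'\in\mathcal W}Qw'\le-\delta\Big)\ge\beta. \tag{4.1}$$

In particular $\delta\le1$. Since $2^{\ell s}\ge2^{-t-s}N$, we also have

$$\delta\ge c'\min\{1,(n+\log(1/\beta))^{s/2}N^{-1/2}\},$$

with $c'>0$ depending only on $s$ and $t$.

By comparison of volumes, a maximal $1/8$-separated subset of the shell $\{1/4\le\|z\|\le3/4\}$ has at least $6^n-2^n\ge2^n$ points. Assign distinct points $z_{w'}$ of this set to the members of $\mathcal W$. Let $\chi(x)=\chi_0(\|x\|^2)$, where $\chi_0:R\to[0,1]$ is a fixed smooth function, $\chi(0)=1$, and $\chi(x)=0$ for $\|x\|\ge1/20$. Define

$$r(x,\xi):=2+\frac\delta2\|x\|^2+\sum_{w'\in\mathcal W}w'(\xi)\,\chi(x-z_{w'}).$$

The bumps have disjoint supports, so $r\ge1$. Take $S=R^n$, $g=0$, $\rho\equiv1$, $\alpha=1$ and $f=\sqrt{2r}\,e_1$, where $e_1$ is the first unit vector. Then $r_\alpha=\|f\|^2/2=r$. Hence $\theta(x)=2+\delta\|x\|^2/2$, and the gradient and Hessian of $r(\cdot,\xi)$ are bounded on $X$ by an absolute constant. This proves (i).

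The function $\theta^N$ is coercive, and it is at least 2 outside the supports of the bumps. On the event in (4.1), some $w'$ satisfies $\theta^N(z_{w'})\le2+\delta/2-\delta<2$. Every global minimizer then lies in the support of a bump, so $1/5\le\|x^N\|\le4/5$. Therefore $\operatorname{res}(x^N)=\delta\|x^N\|\ge\delta/5$. □

We next fix the problem and the accuracy, and let the sample size grow. This is the setting of [4, Theorem 4.4].

**Theorem 4.3** (Speed of convergence)**.** *Let $X\subseteq S$ be compact, let $T^*\ne\emptyset$, and suppose that*

$$\int\exp\Big(\tau\sup_{x\in X}\|G(x,\xi)\|\Big)d\xi<\infty$$

*for some $\tau>0$. For every $\varepsilon>0$ there are $C,\gamma>0$ such that, for every scrambled $(t,m,s)$-net in base $b$, the following holds with probability at least $1-C\exp(-\gamma M^{1/s})$: every stationary point $x^N\in X$ of $\theta^N$ satisfies $d(x^N,T^*)<\varepsilon$.*

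*Proof.* The function $\operatorname{res}$ is lower semicontinuous on $S$, because $\nabla\theta$ is continuous and $N_S$ has a closed graph. It is positive on the compact set $\{x\in X\mid d(x,T^*)\ge\varepsilon\}$, so it is at least some $\mu>0$ there. By (2.2), it suffices to bound $P(e_N(X)\ge\mu)$.

Let $\omega(\xi)$ be the supremum of $\|G(x,\xi)-G(y,\xi)\|$ over $x,y\in X$ with $\|x-y\|\le\delta$. By dominated convergence, we can choose $\delta>0$ with $\int\omega\le\mu/4$. For a finite set $Y\subseteq X$ that is within distance $\delta$ of every point of $X$,

$$e_N(X)\le\max_{y\in Y}\|Z(G(y,\cdot))\|+Z(\omega)+\mu/2.$$

Thus $e_N(X)\ge\mu$ implies $Z(\psi)\ge\eta:=\mu/(4\sqrt n)$ for one of finitely many functions $\psi$, namely $\omega$ and the coordinates of $\pm G(y,\cdot)$, $y\in Y$. Each of them has a finite moment generating function near zero. By Proposition 3.7,

$$P(Z(\psi)\ge\eta)\le\Big(e^{-\lambda\eta}\int e^{\lambda(\psi-\int\psi)}\Big)^{b^\ell}.$$

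The expression in parentheses is less than one for small $\lambda>0$. A union bound and $b^\ell\ge M^{1/s}/b$ finish the proof. □

**Theorem 4.4** (The speed cannot be improved)**.** *Let a sequence of point sets in $\Xi$ with sizes $N\to\infty$ be scrambled as in Definition 2.1, and let $\omega(N)\to\infty$ arbitrarily slowly. There is a Borel set $A\subseteq\Xi$ with the following property. For the single problem*

$$S=R^n,\qquad g=0,\qquad\rho\equiv1,\qquad f(x,\xi)=x-\mathbf 1_A(\xi)\,e_1,$$

*the unique stationary points $x^*$ of $\theta$ and $x^N$ of $\theta^N$ satisfy, for infinitely many $N$,*

$$P\big(\|x^N-x^*\|\ge1/2\big)\ge\exp\big(-\omega(N)\,N^{1/s}\big).$$

*Proof.* Here $r_\alpha=\|f\|^2/(2\alpha)$, so $x^*=(\int\mathbf 1_A)e_1$ and $x^N=(Q\mathbf 1_A)e_1$.

Put $C=2sb\log b!$, and choose sizes $N_1<N_2<\cdots$ from the sequence with $\omega(N_k)\ge C2^k$. Let $l_k$ be the least integer with $b^{sl_k}\ge2^{k+1}N_k$. Let $A_k$ be the union of the boxes of shape $(l_k,\dots,l_k)$ that meet the unscrambled set of size $N_k$. Its volume is at most $2^{-k-1}$, so $A:=\bigcup_{k\ge1}A_k$ has volume at most $1/2$.

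There are at most $sb^{l_k}\le2^{k+1}sbN_k^{1/s}$ permutations $\pi_{j,v}$ with $|v|<l_k$. All of them are the identity with probability at least $\exp(-C2^kN_k^{1/s})$. In that case all $N_k$ scrambled points lie in $A_k$ almost surely. Then $x^{N_k}=e_1$ and $\|x^{N_k}-x^*\|\ge1/2$. □

The map in Theorem 4.4 is affine and strongly monotone, its Lipschitz and calmness moduli are constant, and $x^N$ stays in a fixed segment. Taking $\omega(N)=\log N$ shows that, for $s\ge2$, no bound of the form $Ce^{-\gamma N}$ holds for it.

**Remark 4.5.** Suppose that $\rho\equiv1$ and that every $r_\alpha(\cdot,\xi)$ is strongly convex on $S$ with modulus $\sigma$. The optimality conditions give $\sigma\|x^N-x^*\|\le\|Z(G(x^*,\cdot))\|$, so Theorem 3.4 yields

$$\|x^N-x^*\|_p\le\sigma^{-1}(C_bp)^{s/2}M^{-1/2}\|G(x^*,\cdot)\|_p.$$

The dimension $n$ no longer appears. The factor $\log^s(1/\beta)$ in the sample size remains necessary, as $f(x,\xi)=x-w(\xi)e_1$ and Theorem 3.8(i) show.

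**Remark 4.6.** The lower bounds use data that vary in $\xi$ on the scale of the net. They concern the guarantees available when only measurability in $\xi$ is assumed, as in [4], and smoother data admit better bounds (Remark 3.6). Our upper bounds use the full independence of nested scrambling. We make no claim for linear matrix scrambling or for random shifts.

## References

[1] N. Bansal and H. Jiang, Quasi-Monte Carlo beyond Hardy–Krause, arXiv:2408.06475.

[2] D. Bilyk and M. T. Lacey, On the small ball inequality in three dimensions, *Duke Math. J.* 143 (2008) 81–115.

[3] D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1 (1973) 19–42.

[4] L. Chen, G. Lin and X. Yang, Expected residual minimization method for stochastic mixed variational inequality problems, *Pacific J. Optim.* 14 (2018) 703–722.

[5] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.* 30 (2005) 1022–1038.

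[6] S. S. Drew and T. Homem-de-Mello, Some large deviations results for Latin hypercube sampling, *Methodol. Comput. Appl. Probab.* 14 (2012) 203–232.

[7] H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.* 20 (1992) 1893–1901.

[8] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992) 99–110.

[9] P. Hitczenko, Upper bounds for the $L_p$-norms of martingales, *Probab. Theory Related Fields* 86 (1990) 225–238.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963) 13–30.

[11] T. Homem-de-Mello, On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling, *SIAM J. Optim.* 19 (2008) 524–551.

[12] A. Jain, F. J. Hickernell, A. B. Owen and A. G. Sorokin, Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo, arXiv:2504.18677.

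[13] W.-L. Loh, On the asymptotic distribution of scrambled net quadrature, *Ann. Statist.* 31 (2003) 1282–1324.

[14] M. J. Luo and G. H. Lin, Expected residual minimization method for stochastic variational inequality problems, *J. Optim. Theory Appl.* 140 (2009) 103–116.

[15] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, Philadelphia, 1992.

[16] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Springer, New York, 1995, pp. 299–317.

[17] A. B. Owen, Scrambling Sobol' and Niederreiter–Xing points, *J. Complexity* 14 (1998) 466–489.

[18] A. B. Owen, Randomized quasi-Monte Carlo integration, arXiv:2608.17143.

[19] A. B. Owen and D. Rudolf, A strong law of large numbers for scrambled net integration, *SIAM Rev.* 63 (2021) 360–372.

[20] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22 (1994) 1679–1706.

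[21] J. Pipher, Bounded double square functions, *Ann. Inst. Fourier* 36 (1986) 69–82.

[22] G. Wang, Sharp inequalities for the conditional square function of a martingale, *Ann. Probab.* 19 (1991) 1679–1688.

[23] H. Xu, Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming, *J. Math. Anal. Appl.* 368 (2010) 692–710.
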